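# Greatest Lower Bound of Quantum Conditional Entropy for Given Minimum Probability of Error and at Least Five Messages

Claude

*Autonomous unpublished manuscript*

For every number $n\ge5$ of messages, the greatest lower bound of the conditional entropy at a given minimum probability of error is found, over all priors and all finite-dimensional quantum observations. The result covers the von Neumann entropy and the sandwiched Rényi entropies of orders $1<p\le2$.

Baladová [1] proved that, for a classical observation and a minimum probability of error $f\le\frac12$, the least conditional entropy is $2f\log2$. For general $f$ the least value is the linear interpolation of $-\log(1-f)$ between the points where $1/(1-f)$ is an integer [2], [3], [4]. Sason and Verdú [5, Theorem 11] found the corresponding bound for Rényi entropies. These bounds are attained, so they leave no room for improvement in the classical problem.

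They fail, however, when the observation is a quantum system. There the best general bound I know is $-\log(1-f)$ itself [6], [7], [8]. Our task is to find the exact bound. For every $n\ge5$ it is again an interpolation, with the integers replaced by the scalars which are sums of $n$ orthogonal projections.\* For example, the least von Neumann conditional entropy for $f\le 1/n$ is $nf\log\frac n{n-1}$. The exact bounds for $n\le4$ and for orders outside $[1,2]$ are not determined here.

\* These scalars were found by Kruglyak, Rabanovich and Samoilenko [9]. Their discrete series appeared earlier in Popa's work on subfactors [10]. They were used for an extremal problem on tracial states in [11], and a qualitative stability theorem for almost tracial states is in [12]. The passage from $B$ to $1-C$ in Lemma 2 is modelled on the reflections of [9] and the towers of projections of [10]. What is added is a quantitative form for arbitrary states and contractions. Complex interpolation was applied to sandwiched entropies by Beigi [14].

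We begin with notation. Throughout, $n\ge5$, logarithms are natural, and $t_+=\max(t,0)$.

(1) Let $X$ have $n$ elements and let $Y$ be a finite-dimensional Hilbert space. An *ensemble* is a family $\rho=(\rho_x)_{x\in X}$ of positive semidefinite operators on $Y$ whose sum $\rho_Y$ has trace one.

(2) Let $f_\rho=1-\max\sum_x\operatorname{Tr}\rho_x\Pi_x$ be the minimum probability of error, the maximum being over $\Pi_x\ge0$ with $\sum\Pi_x=1$. By duality [6],
$$1-f_\rho=\min\{\operatorname{Tr}\sigma:\ \sigma\ge\rho_x\text{ for all }x\}.$$

(3) Let $H_1(\rho)=\operatorname{Tr}\rho_Y\log\rho_Y-\sum_x\operatorname{Tr}\rho_x\log\rho_x$. For $1<p\le2$ put $m=p/(p-1)$ and
$$H_p=-m\log Q_p,\qquad Q_p(\rho)=\inf_{\tau>0,\ \operatorname{Tr}\tau=1}\Big(\sum_x\operatorname{Tr}\big(\tau^{-1/2m}\rho_x\tau^{-1/2m}\big)^p\Big)^{1/p}.$$
It is known [7] that $H_1\ge H_p$, and that the last sum does not increase when one quantum channel is applied to $\tau$ and to all $\rho_x$.

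(4) Let $\varphi(t)=n-n/t$, let $\lambda<\Lambda$ be its fixed points, and let $r=\Lambda/\lambda$. Thus $\lambda+\Lambda=\lambda\Lambda=n$, $\lambda=1+1/r$, $\Lambda=1+r$ and $r+1/r=n-2$. Put $\alpha_0=0$ and $\alpha_{j+1}=n/(n-\alpha_j)$. Then $\alpha_1=1$, $\alpha_j\uparrow\lambda$, $\varphi(\alpha_{j+1})=\alpha_j$ and $\varphi(n/\alpha_j)=n/\alpha_{j+1}$. Let
$$\Sigma_n=\{\alpha_j:j\ge0\}\cup[\lambda,\Lambda]\cup\{n-\alpha_j:j\ge0\}.$$
By [9], for every rational $t\in\Sigma_n$ there are $n$ orthogonal projections on a nonzero finite-dimensional space with sum $t\cdot1$.

(5) For $0\le f\le1-1/n$, let $\alpha\le1/(1-f)\le\beta$ be the nearest points of $\Sigma_n$ on either side, and write $1-f=\vartheta/\alpha+(1-\vartheta)/\beta$ with $0\le\vartheta\le1$. Put
$$L_1(f)=\vartheta\log\alpha+(1-\vartheta)\log\beta,\qquad L_p(f)=-m\log\big(\vartheta\alpha^{-1/m}+(1-\vartheta)\beta^{-1/m}\big).$$
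These numbers equal $-\log(1-f)$ if $1/(1-f)\in\Sigma_n$, and are strictly greater otherwise.

(6) Let $\mathcal N\subset\mathcal M$ be a unital inclusion of finite-dimensional $C^*$-algebras, with a faithful positive trace $\operatorname{tr}$ and the trace-preserving conditional expectation $E$ onto $\mathcal N$. The basic construction $\mathcal M_1$ is generated by $\mathcal M$ and a projection $J$ which commutes with $\mathcal N$ and satisfies $JaJ=E(a)J$ for $a\in\mathcal M$. The inclusion has *index $n$* if the trace extends to $\mathcal M_1$ with $\operatorname{tr}(aJ)=\operatorname{tr}(a)/n$. In that case $\mathcal M\subset\mathcal M_1$ has index $n$ as well [13, §2.7].

The example we need is $\mathcal N=\operatorname{End}Y$, embedded diagonally in $\mathcal M=\bigoplus_x\operatorname{End}Y$, with $\operatorname{tr}=\frac1n\sum_x\operatorname{Tr}$.

(7) For an inclusion of index $n$, a self-adjoint $s\in\mathcal N$, and $B\in\mathcal M$ with $0\le B\le1$, put
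$$A=nE(B),\qquad D(s,B)=n\operatorname{tr}sBs(1-B)=\operatorname{tr}s^2A-n\operatorname{tr}sBsB .$$
Clearly $D(s,B)=D(s,1-B)\ge0$. The next two definitions refer to all such inclusions and all such $s,B$.

A function $e$ on $(-\infty,n]$ is *admissible* if
$$\sum_ie(t_i)\operatorname{tr}s^2\Psi_i\le D(s,B)$$
for every finite family of numbers $t_i\le n$ and elements $\Psi_i\ge0$ of $\mathcal N$ with $\sum\Psi_i=1$ and $\sum t_i\Psi_i=A$.

A positive function $F$ on $(0,n]$ is a *majorant* if, whenever $A$ is invertible,
$$n\operatorname{tr}sBsB\le\operatorname{tr}s\sqrt{F(A)}\,s\sqrt{F(A)}.$$
In terms of the spectral decomposition $A=\sum t_i\Psi_i$, the right side is $\sum_{i,j}\sqrt{F(t_i)F(t_j)}\operatorname{tr}s\Psi_is\Psi_j$. This is increasing and concave in $F$. Hence any function lying above a convex combination of majorants is a majorant.

We shall show that $L_p(f)$ is the infimum of $H_p$ over the ensembles with $f_\rho=f$. The work consists in finding a suitable majorant for each gap of $\Sigma_n$.

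**Lemma 1.** *Let $q>0$ and $h_0(t)=t-\big((1+q)\sqrt{t_+}-q\big)_+^2$. Then $h_0/K$ is admissible for every $K\ge1+q$.*

*Proof.* We first record some relations, which are also needed in Lemma 2. Let $\hat A\ge A$ be an invertible element of $\mathcal N$, and put
$$v=\hat A^{-1},\quad w=B^{1/2},\quad y=wsw,\quad \xi=nE(wyw),\quad\eta=nE(wy^2w),\quad C=n\,wvJw.$$
Complete positivity of $E$ gives $\left(\begin{smallmatrix}\eta&\xi\\ \xi&\hat A\end{smallmatrix}\right)\ge0$. Further, $C=VV^*$ with $V=\sqrt n\,wv^{1/2}J$, and $V^*V=v^{1/2}Av^{1/2}J\le1$. Hence $0\le C\le1$. The expectation of $C$ onto $\mathcal M$ is $wvw$. Using the rules in (6), we obtain
$$n\operatorname{tr}sBsB=n\operatorname{tr}y^2=\operatorname{tr}s\xi,\qquad\eta\ge\xi v\xi,$$
$$n\operatorname{tr}yCyC=\operatorname{tr}\xi v\xi v,\qquad D(y,1-C)=\operatorname{tr}\eta v-\operatorname{tr}\xi v\xi v.\tag{8}$$

Since $D\ge0$, it suffices to take $K=1+q$. We may suppose $A$ invertible: otherwise replace $B$ and $t_i$ by $(1-\varepsilon)B+\varepsilon$ and $(1-\varepsilon)t_i+\varepsilon n$, and let $\varepsilon\to0$.

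Take $\hat A=A$, $b=q/(1+q)$ and $T=(1-b+bv)^{-1}$. By (8), $n\operatorname{tr}y^2$ is at least $\operatorname{tr}\eta\ge\operatorname{tr}\xi v\xi$, and also at least $\operatorname{tr}\xi v\xi v$. Hence $\operatorname{tr}s\xi\ge\operatorname{tr}\xi v\xi T^{-1}$. The Schwarz inequality
$$(\operatorname{tr}s\xi)^2\le\operatorname{tr}(sAsT)\operatorname{tr}(\xi v\xi T^{-1})$$
now gives $\operatorname{tr}s\xi\le\operatorname{tr}sTsA=\sum t_i\operatorname{tr}sTs\Psi_i$.

For $a>0$ and real $t$, maximization over $a$ shows that
$$\frac{ta}{b+(1-b)a}-ba\le\frac{(\sqrt{t_+}-b)_+^2}{1-b}.$$
Substituting $A$ for $a$, we get
$$\operatorname{tr}s\xi\le b\operatorname{tr}s^2A+\sum_i\frac{(\sqrt{(t_i)_+}-b)_+^2}{1-b}\operatorname{tr}s^2\Psi_i .$$
This is the assertion. ∎

**Lemma 2.** *Let $e$ be admissible and concave, with $t-e(t)$ nondecreasing. Let $c>0$, $0<\theta<n$ and $\omega(t)=t+\frac cn\,t\,e(\varphi(t))$. Suppose that*
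$$\omega(\theta)\ge c,\qquad n+c\,e(n)\ge0.\tag{9}$$
*Put $F(t)=\hat t^{\,2}/\omega(\hat t)$, where $\hat t=\max(t,\theta)$. Then $F$ is convex and nondecreasing on $(-\infty,n]$, it is a majorant, and $t-F(t)$ is admissible.*

*Proof.* The quotient $(\omega(t)-c)/t$ is concave in $1/t$. By (9) it is nonnegative at $1/t=0$ and at $1/t=1/\theta$, so $\omega\ge c$ on $[\theta,n]$. As $\omega$ is concave, $t^2/\omega$ is convex there. It is nondecreasing because $t\omega'=\omega+c\,e'(\varphi(t))\le2\omega$, with one-sided derivatives. This proves the first assertion.

Let $s,B,t_i,\Psi_i$ be as in (7), and use (8) with $\hat A=\sum\hat t_i\Psi_i$. The map
$$\mathcal K(a)=2\int_0^\infty\exp(-u\hat A)\,a\exp(-u\hat A)\,du$$
is completely positive and symmetric with respect to the trace. It satisfies $\mathcal K(\hat A)=1$, $\mathcal K(1)=v$ and $\hat A\mathcal K(a)+\mathcal K(a)\hat A=2a$.

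Attach the element $\hat t_i\,w\mathcal K(\Psi_i)w$ to the number $\varphi(\hat t_i)$, and the element $1-B$ to the number $n$. These elements are positive and have sum $1$. Their sum weighted by the attached numbers is $n(1-wvw)$. We may therefore apply the admissibility of $e$ to $y$ and $1-C$ in the inclusion $\mathcal M\subset\mathcal M_1$:
$$\frac1n\sum_i\hat t_i\,e(\varphi(\hat t_i))\operatorname{tr}\eta\mathcal K(\Psi_i)+e(n)\operatorname{tr}y^2(1-B)\le\operatorname{tr}\eta v-\operatorname{tr}\xi v\xi v .$$
Multiply this by $c$, and use
$$n\operatorname{tr}y^2=\sum_i\hat t_i\operatorname{tr}\eta\mathcal K(\Psi_i)+n\operatorname{tr}y^2(1-B),\qquad v=\sum_i\mathcal K(\Psi_i).$$
Writing $\omega_i=\omega(\hat t_i)$, we find
$$n\operatorname{tr}y^2\ge\sum_i(\omega_i-c)\operatorname{tr}\eta\mathcal K(\Psi_i)+c\operatorname{tr}\xi v\xi v+(n+c\,e(n))\operatorname{tr}y^2(1-B).$$
All coefficients are nonnegative and $\eta\ge\xi v\xi$. Therefore
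$$\operatorname{tr}s\xi\ge\sum_i\omega_i\operatorname{tr}\xi v\xi\,\mathcal K(\Psi_i).\tag{10}$$

Put $Z=\mathcal K(\xi)$. Applying $\mathcal K$ to $\left(\begin{smallmatrix}\xi v\xi&\xi\\ \xi&\hat A\end{smallmatrix}\right)\ge0$ gives $\mathcal K(\xi v\xi)\ge Z^2$. So (10) implies $\sum\omega_i\operatorname{tr}Z^2\Psi_i\le\operatorname{tr}s\xi$. On the other hand,
$$\operatorname{tr}s\xi=\sum_i\hat t_i\operatorname{Re}\operatorname{tr}s\Psi_iZ\le\frac12\sum_iF(t_i)\operatorname{tr}s^2\Psi_i+\frac12\sum_i\omega_i\operatorname{tr}Z^2\Psi_i .$$
Hence $\operatorname{tr}s\xi\le\sum F(t_i)\operatorname{tr}s^2\Psi_i$, which says that $t-F(t)$ is admissible.

Finally, let the $\Psi_i$ be the spectral projections of $A$, and let $R=\sqrt{F(A)}$. The right side of (10) is then
$$\sum_{i,j}\frac{\omega_i+\omega_j}{2\hat t_i\hat t_j}\operatorname{tr}\xi\Psi_i\xi\Psi_j\ge\operatorname{tr}\xi R^{-1}\xi R^{-1}.$$
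Since $(\operatorname{tr}s\xi)^2\le\operatorname{tr}(sRsR)\operatorname{tr}(\xi R^{-1}\xi R^{-1})$, the function $F$ is a majorant. ∎

Taking $e=0$ and letting $c=\theta\to0$, we see that $F(t)=t$ is a majorant.

**Lemma 3.** *Let $k\ge0$, $\alpha=\alpha_k$, $\beta=\alpha_{k+1}$ and $\gamma=\beta-\alpha$. Let $\ell$ be an affine function positive on $[0,n]$, and nonincreasing if $k=0$. Then there are a concave function $h$ and a number $K>0$ such that $h/K$ is admissible and*
$$h(t)\ge\frac{\ell(\alpha)}{\gamma}\,\frac{(t-\alpha)(\beta-t)}{\ell(t)}\qquad(0\le t\le n),\tag{11}$$
$$K\gamma\le2.4,\qquad\gamma|h(n)|\le\tfrac12(n-\alpha)(n-\beta).\tag{12}$$
*If $k\ge1$, then moreover $K\gamma\le2$ and $t-h(t)/K$ is a majorant.*

*Proof.* We start from Lemma 1 and apply Lemma 2 repeatedly.

(I) *Choice of $q$.* The fractional linear function
$$G^*(t)=\frac{\gamma\,\ell(t)}{\ell(\alpha)(\beta-t)}$$
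equals $1$ at $\alpha$ and has a pole at $\beta$. In the variable $x=\varphi^k(t)$, where $\varphi^k$ is the $k$-th iterate, it therefore has the form
$$G^*=1+\frac{x}{q(1-x)}.$$
Here $q=x_*/(x_*-1)$, where $x_*=\varphi^k(t_*)$ and $t_*$ is the zero of $\ell$, possibly $\infty$. By (4), the values $t_*=0,\infty,n$ give $q=\alpha_k,\alpha_{k+1},\alpha_{k+2}$ respectively. The assumptions on $\ell$ thus imply
$$\max(1,\alpha_k)\le q\le\alpha_{k+2}<\lambda.$$
We take $h_0$ from Lemma 1 with this $q$.

(II) *Choice of constants.* At stage $j$, describe a point $t<\alpha_j$ by the number $u>0$ given by
$$1+\Big(1-\frac1r\Big)u=r^{j+1}\frac{\lambda-t}{\Lambda-t}.$$
Put $U_j=r+\dots+r^j$. The points $\alpha_j,0,-\infty$ correspond to $u=0,U_j,U_{j+1}$. A point $t>0$ at stage $j$ and the point $\varphi(t)$ at stage $j-1$ have the same $u$. Comparison of zeros, poles and one further value gives
$$z_j(u):=\frac{\alpha_j}t-1=\frac{u}{(1+r^{-1}+\dots+r^{-j})(U_j-u)},\qquad G^*=1-\frac\lambda q\,\frac u{1+u}.\tag{13}$$
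For fixed $u<U_j$, the number $z_j(u)$ decreases as $r$ increases, because
$$(1+\dots+r^{-j})U_j=U_j+\sum_{a,b=1}^jr^{a-b}.$$
We have $r=(3+\sqrt5)/2$ for $n=5$, and $r\ge2+\sqrt3$ for $n\ge6$.

Put $K_0=1+\lambda$. Take $u_*$, $P_*$ and $K_1,K_2,K_3$ from the following table. In it, $\bar z_j\ge z_j(u_*)$ and $V_j\le U_{j+1}$.

| | $n=5$ | $n\ge6$ |
|---|---|---|
| upper bound for $K_0$ | 2.382 | 2.268 |
| $u_*$ | 1.25 | 2.6 |
| $P_*$ | 1.202 | 1.312 |
| $K_1,K_2,K_3$ | 4.62, 5.2, 5.4 | 8.2, 9.5, 9.9 |
| $\bar z_1,\bar z_2,\bar z_3$ | 0.6612, 0.0996, 0.0302 | 1.812, 0.129, 0.029 |
| $V_1,V_2,V_3$ | 9.4, 27, 74 | 17, 69, 263 |
| $d_1,d_2,d_3$ | 4.9, 5.2, 5.33 | 21, 22, 22.5 |

Substitution shows that both columns satisfy
$$1-\sum_{j=1}^3\frac{\bar z_j}{K_j}\ge\frac1{P_*},\qquad K_1\ge K_0(1+\bar z_1)+\bar z_1,\qquad K_j\ge K_{j-1}(1+\bar z_j)+P_*\bar z_j\quad(j=2,3),\tag{14}$$
$$d_j\Big(\frac1{u_*}-\frac1{V_j}\Big)\le K_j-P_*,\qquad K_j-1+\frac{d_j}{V_j}\le2\sqrt{0.94\,d_j}\qquad(j=1,2,3).\tag{15}$$

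Put $u_1=u_2=u_3=u_*$. For $j\ge4$ put $K_j=r^{j-3}K_3$ and $u_j=2K_j$. For these $j$ we have $u_j/U_j\le2K_3/(1+U_3)<0.4$, so that
$$z_j(u)\le\tfrac23<\tfrac12(r-1)\qquad(j\ge4,\ u\le u_j).\tag{16}$$

We shall also need the sums
$$S_l=\sum_{j=1}^l\Big(1-\frac{\alpha_j\alpha_{l-j}}n\Big)\frac1{K_j}.$$
For $l\le2$ we have $S_l\le1/K_1+1/K_2$. For $l\ge3$ and $1\le j<l$ we have $\alpha_j\alpha_{l-j}\ge\alpha_2=n/(n-1)$. Also $1/K_l\le\frac{n-2}{n-1}\sum_{j\ge l}1/K_j$ for $l\ge3$, since $r\le n-1$. Hence, for $l\ge3$,
$$S_l\le\frac{n-2}{n-1}\Big(\frac1{K_1}+\frac1{K_2}+\frac r{(r-1)K_3}\Big).$$
As $n-2\le3(r-1)$, the right side is at most $1/K_1+1/K_2+1/K_3$. Using the former bound for $n=5$ and the latter for $n\ge6$, we get for every $l$
$$S_l\le0.532\quad(n=5),\qquad S_l\le\tfrac13\quad(n\ge6).\tag{17}$$

(III) *Construction.* Define $h_j/K_j$ to be the admissible function obtained from $e=h_{j-1}/K_{j-1}$ by Lemma 2. Here $c=\alpha_jK_{j-1}/K_j$, and $\theta=\theta_j$ is the point with coordinate $u_j$ at stage $j$. The initial function $h_0/K_0$ has the properties required of $e$, and Lemma 2 preserves them. Only (9) remains to be checked.

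For the stages already constructed, $h_j$ is positive on $(\alpha_j,\alpha_{j+1})$, zero at the endpoints, and negative elsewhere. Put $G_j(t)=(t-\alpha_j)/h_j(t)$. Since $\varphi(t)-\alpha_{j-1}=n(t-\alpha_j)/(\alpha_jt)$, the definition of $h_j$ reads
$$G_j(t)=G_{j-1}(\varphi(t))+\frac{1-\alpha_j/t}{K_j}\qquad(t\ge\theta_j).\tag{18}$$
For $t<\alpha_j$ we regard $G_j$ and $P_j=1/G_j$ as functions of $u$. Then
$$G_0=1,\qquad G_j=G_{j-1}-z_j/K_j\quad(u\le u_j),\qquad0<P_j\le K_j.\tag{19}$$
The last inequality holds because $t-h_j/K_j$ is nondecreasing.

The first condition of (9) at stage $l$ is
$$K_l\ge K_{l-1}(1+z_l)+P_{l-1}z_l\quad\text{at }u=u_l.$$
For $l\le3$ it follows from (14) and (19), which also give $P_l(u_*)\le P_*$. For $l\ge4$ it follows from (16) and $P_{l-1}\le K_{l-1}$.

The second condition is
$$G_{l-1}(n)+1/K_l\le0.\tag{20}$$
By (4) and (18), its left side is $G_0(x)+S_l$, where $x=n/\alpha_l$ and
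$$-G_0(x)=\big((1+q-q/\sqrt x)^2-1\big)^{-1}.$$
Since $\sqrt x\le\sqrt n\le\Lambda=\lambda/(\lambda-1)$, we have $q-q/\sqrt x\le1$, and so $-G_0(x)\ge\frac13$. This proves (20) for $n\ge6$, and for $n=5$, $l=1$. If $n=5$ and $l\ge2$, then $x\le4$ and
$$-G_0(x)\ge\big((1+\lambda/2)^2-1\big)^{-1}>0.537>S_l.$$
Thus all stages exist. We take $h=h_k$ and $K=K_k$.

(IV) *Proof of (11) for $t>\alpha$.* Let $t\ne\beta$. As $G_k$ and $G^*$ have the same sign, we must show that $G_k\le G^*$. Put $t_j=\varphi^{k-j}(t)$ and $x=t_0$. By (18), the required inequality is
$$S:=\sum_{j=1}^k\frac{1-\alpha_j/t_j}{K_j}\le\Delta(x):=1+\frac x{q(1-x)}-\frac x{h_0(x)}.$$
If $\sqrt x\le q/(1+q)$, then $\Delta=x/(q(1-x))\ge x/3$. Otherwise
$$\Delta=1-\frac{1+q}{q\,[\,2+q+2/\sqrt x-q/x\,]}.$$
The bracket is concave in $1/\sqrt x\in[0,(1+q)/q]$, with end values $2+q$ and $2+1/q$. Hence $\Delta\ge q/(2q+1)\ge\frac13$. If $q\ge\frac43$ and $1\le x\le4$, the bracket is at least $4$, and $\Delta\ge\frac9{16}$.

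Suppose $t<\beta$, so that $0<x<1$. Each term $1-\alpha_j/t_j=\alpha_j(t_{j-1}-\alpha_{j-1})/n$ is convex in $x$ and vanishes at $x=0$. At $x=1$ the sum $S$ is at most $(1-1/\lambda)\sum_{j\ge1}1/K_j<0.28\cdot0.71$. Therefore $S\le x/3\le\Delta$.

Suppose $t>\beta$. Then $S$ is at most its value at $t=n$, namely $S_{k+1}-1/K_{k+1}$. This is at most $\frac13$ if $n\ge6$. For $n=5$ and $k=0,1,2$ it is at most $0$, $0.174$, $0.307$ respectively. For $n=5$ and $k\ge3$ we have $q\ge\alpha_3=\frac43$ and $x\le4$, so $S\le0.532<\frac9{16}\le\Delta$.

(V) *Proof of (11) for $0\le t<\alpha$.* Here $k\ge1$, and $0<G^*\le1/(1+u)$ by (13). It suffices to show that $G_k\ge1/(1+u)$.

First let $1\le j\le3$. On $[0,u_*]$ the function $G_j$ is positive and concave. So $P_j$ is convex, and $P_j\le1+(P_*-1)u/u_*$ there.

For $u\ge u_*$ the function $t-h_j/K_j$ is constant, and so is $(K_j-P_j)(\alpha_j-t)$. Since $\alpha_j-t$ is proportional to $u/(U_{j+1}-u)$, the first part of (15) gives
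$$K_j-P_j(u)=\big(K_j-P_j(u_*)\big)\frac{1/u-1/U_{j+1}}{1/u_*-1/U_{j+1}}\ge d_j\Big(\frac1u-\frac1{V_j}\Big).$$
Now use the second part of (15) and $0.94u+d_j/u\ge2\sqrt{0.94d_j}$. In both ranges of $u$ we obtain
$$P_j(u)\le1+0.94u\qquad(1\le j\le3).\tag{21}$$
This settles $k\le3$.

Let $k\ge4$ and $u\le2K_3$. The number $(1+\dots+r^{-4})(U_4-2K_3)$ exceeds $102$ for $n=5$ and $243$ for $n\ge6$. In either case it exceeds $8(1+2K_3)$. Thus $z_j(u)\le r^{4-j}u/(8(1+u))$ for $j\ge4$, and
$$K_3\sum_{j\ge4}\frac{z_j(u)}{K_j}\le\frac r{r^2-1}\cdot\frac u{8(1+u)}\le\frac{0.06u}{1+u}.$$
By (19) and (21),
$$G_k\ge G_3\Big(1-\frac{0.06u}{1+u}\Big)\ge\frac1{1+u}.$$

Let $k\ge4$ and $u>2K_3$. Take the greatest $i\le k$ with $u>2K_i$. Then $u\le u_j$ for $i<j\le k$, and (16) and (19) give
$$G_k\ge\frac1{K_i}-\sum_{j>i}\frac{r-1}{2K_j}=\frac1{2K_i}>\frac1{1+u}.$$

(VI) *The remaining estimates.* The differences $\gamma_j=\alpha_{j+1}-\alpha_j$ satisfy $\gamma_1=1/(n-1)$ and $\gamma_j=\alpha_j\alpha_{j+1}\gamma_{j-1}/n\le\gamma_{j-1}/r$. Also $K_{j+1}\le rK_j$ for $j\ge1$.

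For $k\ge1$ it follows that $K_k\gamma_k\le K_1/(n-1)<2$. By (20), $|h_k(n)|\le(n-1)K_{k+1}$. Hence
$$\gamma_k|h_k(n)|\le K_2<\tfrac12\Lambda^2<\tfrac12(n-\alpha)(n-\beta).$$

For $k=0$ we have $K\gamma=K_0<2.4$ and $q\le n/(n-1)$. The number $|h_0(n)|/n=(1+q-q/\sqrt n)^2-1$ is less than $2$ for $n=5,6$, and at most $3$ for every $n$. So it is at most $(n-1)/2$, which is (12). ∎

**Lemma 4.** *Let $1\le\alpha<\beta\le5\alpha/4$ and $m\ge2$. Let $c_0+c_1t$ be the affine function equal to $t^{1-1/m}$ at $\alpha$ and $\beta$, and put*
$$F(t)=t^2(c_1+c_0/t)^m .$$
*There is a nondecreasing affine function $\ell$, positive on $[0,\infty)$, such that $\ell(\alpha)\ge2\alpha$, $\ell(\beta)\ge\alpha+\beta$ and*
$$F(t)\ge t+\frac{(t-\alpha)(t-\beta)}{\ell(t)}\qquad(t>0).$$
*Moreover, $\sqrt F$ is convex. Its derivative is positive at $\alpha$ and nowhere exceeds $(2.7\alpha)^{-1/2}$.*

*Proof.* We have $c_0,c_1>0$, $F(\alpha)=\alpha$ and $F(\beta)=\beta$. Put $\gamma=\beta-\alpha$ and $\zeta(t)=mc_0/(c_0+c_1t)$, so that $F'=(2-\zeta)F/t$.

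The number $c_0$ is the slope of the chord of $v^{1/m}$ over $[1/\beta,1/\alpha]$. Thus $\zeta(\alpha)$ and $\zeta(\beta)$ are the means of $(\alpha v)^{1/m-1}$ and $(\beta v)^{1/m-1}$ over this interval. Compare these functions with $1/(\alpha v)$ and $1/(\beta v)$, and use the convexity of $1/v$. This gives
$$1<\zeta(\alpha)\le1+\frac\gamma{2\alpha}\le\frac98,\qquad1-\frac\gamma{\alpha+\beta}\le\zeta(\beta)<1.\tag{22}$$

We construct $\ell$ so that the two sides of the asserted inequality are tangent at $\alpha$ and $\beta$. Then $\gamma/\ell(\alpha)=\zeta(\alpha)-1$ and $\gamma/\ell(\beta)=1-\zeta(\beta)$, and (22) gives the bounds on $\ell$. If $m=2$, then $F$ is quadratic and a constant $\ell$ gives equality.

Let $m>2$ and $a=1-1/m$. Differentiation gives
$$t^2F''=(2-2\zeta+a\zeta^2)F,\qquad t^3F'''=-a(2a-1)\zeta^3F<0.$$
Hence there is a real $b$ for which the divided difference of $(t+b)F(t)$ at $\alpha,\alpha,\beta,\beta$ is zero. The third derivative of this product then vanishes at some $t\in[\alpha,\beta]$, and there
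$$\frac{t+b}t=\frac{3(2-2\zeta+a\zeta^2)}{a(2a-1)\zeta^3}\ge2 .$$
Indeed, the numerator minus twice the denominator is concave in $a$. It equals $\frac32(2-\zeta)^2$ at $a=\frac12$, and is at least $3-2(9/8)^3>0$ at $a=1$. So $b\ge\alpha$.

Put $\kappa=c_0/c_1=\alpha\zeta(\alpha)/(m-\zeta(\alpha))$. By (22), $\kappa\le9\alpha/7<4b$. With $v=1/t$ and $\psi(v)=(c_1+c_0v)^m$, it follows that
$$\big((t+b)F\big)''''=v^5\psi'''(v)\Big(4b+(m-3)\kappa\,\frac{1+bv}{1+\kappa v}\Big)\ge0.$$
Consequently $(t+b)F$ lies above its Hermite interpolant at $\alpha,\alpha,\beta,\beta$, for all $t>0$. By the choice of $b$ this interpolant has degree at most two. So it equals $t(t+b)+c_2(t-\alpha)(t-\beta)$ for some $c_2$, and $c_2>0$ because $F'(\alpha)<1$. Take $\ell=(t+b)/c_2$.

Finally, $\sqrt F=t(c_1+c_0/t)^{m/2}$ is convex since $m\ge2$, and $F'(\alpha)>0$ by (22). The derivative of $\sqrt F$ is at most its limit $c_1^{m/2}$, and
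$$c_1^m=\frac{(1-\zeta(\alpha)/m)^m}{\alpha}\le\frac1{2.7\alpha}.\qquad∎$$

**Theorem.** *For every $n\ge5$, every $1\le p\le2$ and every ensemble $\rho$ of $n$ operators on a finite-dimensional space,*
$$H_p(\rho)\ge L_p(f_\rho).$$

*Proof.* Since $H_1\ge H_p$ and $L_p\to L_1$ as $p\to1$, we may suppose $p>1$. Let $(\alpha,\beta)\subset[1,n]$ be a gap of $\Sigma_n$, and let $\gamma=\beta-\alpha$. Then $\beta/\alpha\le n/(n-1)\le5/4$, so Lemma 4 provides $F$ and $\ell$. We first show that $F$ is a majorant.

(I) Let $\alpha=\alpha_k$ with $k\ge1$. Take $h$ and $K$ from Lemma 3, and put $\mu=K\gamma/\ell(\alpha)\le1$. By (11),
$$F(t)\ge t-\mu h(t)/K=(1-\mu)t+\mu\big(t-h(t)/K\big).$$
The right side is a convex combination of majorants.

(II) Let $\alpha=n-\alpha_{k+1}$ and $\beta=n-\alpha_k$ with $k\ge0$. Apply Lemma 3 to the function $\ell(n-t)$, and put $\mu=K\gamma/\ell(\beta)$. Then $\mu\le2.4/(2\Lambda)<\frac13$. The function
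$$\Phi(t)=t-\mu h(n-t)/K$$
is convex on $[0,n]$, and $\Phi\le F$ by (11). By (12),
$$\Phi(0)\le\frac{\alpha\beta}{2(\alpha+\beta)}\le\frac{\alpha\beta}{(\sqrt\alpha+\sqrt\beta)^2}\le\inf_{t>0}F(t).$$
The last inequality holds because $\sqrt F$ increases to the right of $\alpha$, and to the left of $\alpha$ lies above the line through $(\alpha,\sqrt\alpha)$ and $(\beta,\sqrt\beta)$.

Convexity now gives $\Phi(t)\le F(t')$ for $0<t\le t'\le n$. Put $R(t)=\min_{t\le t'\le n}\sqrt{F(t')}$. Then $\Phi\le R^2\le F$. By Lemma 4, the square of the Lipschitz constant of $R$ is at most
$$\frac1{2.7\alpha}\le\frac\lambda{2.7n}<\frac{1-\mu}n.$$

Let $s,B,A$ be as in (7), with $A$ invertible, and write $\|a\|^2=\operatorname{tr}a^*a$. Admissibility of $h/K$, applied to $1-B$, gives $D(s,B)\ge\operatorname{tr}s^2h(n-A)/K$. Further,
$$\|[s,A]\|^2\le n^2\|[s,B]\|^2=2n^2(\operatorname{tr}s^2B^2-\operatorname{tr}sBsB)\le2nD(s,B).$$
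Combine these two estimates with weights $\mu$ and $1-\mu$:
$$D(s,B)\ge\operatorname{tr}s^2\big(A-\Phi(A)\big)+\frac{1-\mu}{2n}\|[s,A]\|^2\ge\operatorname{tr}s^2\big(A-R(A)^2\big)+\frac12\|[s,R(A)]\|^2 .$$
The right side equals $\operatorname{tr}s^2A-\operatorname{tr}sR(A)sR(A)$. So $R^2$ is a majorant, and therefore so is $F$.

(III) We now pass to the entropy. Restrict $Y$ to the support of $\rho_Y$, and let $\sigma$ attain the minimum in (2). Put $s=\sigma^{1/2}$ and $B_x=s^{-1}\rho_xs^{-1}$. In the example of (6), we have $0\le B\le1$, the operator $A=\sum B_x$ is invertible, and
$$\operatorname{tr}\sigma=\operatorname{Tr}\sigma=1-f_\rho,\qquad\operatorname{Tr}\sigma A=1.$$

Let $F$ be any majorant. Put $R=\sqrt{F(A)}$ and $\Gamma(S)=\bigoplus_xB_x^{1/2}SB_x^{1/2}$. In the usual Schatten norms, for every operator $S$,
$$\|\Gamma(S)\|_1\le\|A^{1/2}SA^{1/2}\|_1,\qquad\|\Gamma(S)\|_2\le\|R^{1/2}SR^{1/2}\|_2 .$$
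The first inequality holds because $Z\mapsto\Gamma(A^{-1/2}ZA^{-1/2})$ is completely positive and preserves the trace. The second is the definition of a majorant, applied to the real and imaginary parts of $S$.

Apply Stein's interpolation theorem for Schatten classes to the maps $Z\mapsto\Gamma(W_z^{-1/2}ZW_z^{-1/2})$, where $W_z=A^{1-z}R^z$. As $A$ and $R$ commute, these maps are contractions in the $1$-norm for $\operatorname{Re}z=0$ and in the $2$-norm for $\operatorname{Re}z=1$. The map at $z=2/m$ is therefore a contraction in the $p$-norm:
$$\|\Gamma(S)\|_p\le\|W^{1/2}SW^{1/2}\|_p,\qquad W=A^{1-2/m}F(A)^{1/m}.$$
Take $\tau=sWs/\operatorname{Tr}\sigma W$ and $S=s\tau^{-1/m}s$. Since $\|aa^*\|_p=\|a^*a\|_p$, we obtain
$$Q_p(\rho)\le\|\Gamma(S)\|_p\le\|\tau^{-1/2m}sWs\,\tau^{-1/2m}\|_p=\operatorname{Tr}\sigma W.$$

If $1/(1-f_\rho)\in\Sigma_n$, take $F(t)=t$. Hölder's inequality gives $Q_p\le\operatorname{Tr}\sigma A^{1/p}\le(1-f_\rho)^{1/m}$, as required.

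If $1/(1-f_\rho)$ lies in a gap $(\alpha,\beta)$, take $F$ from Lemma 4. Then $W=c_0+c_1A$, and
$$Q_p\le c_0(1-f_\rho)+c_1=\vartheta\alpha^{-1/m}+(1-\vartheta)\beta^{-1/m}.\qquad∎$$

**Corollary 1.** *Let $n\ge5$, $1\le p\le2$ and $0\le f\le1-1/n$. The infimum of $H_p(\rho)$ over the ensembles with $f_\rho=f$, in all finite dimensions, equals $L_p(f)$. It is attained, with equally probable messages, except possibly when $1/(1-f)$ is an irrational point of $[\lambda,\Lambda]$.*

*Proof.* Let $\alpha,\beta\ge1$ be any rational points of $\Sigma_n$ with $1-f=\vartheta/\alpha+(1-\vartheta)/\beta$ and $0\le\vartheta\le1$. By (4), there are projections $\Pi_x$ and $\Pi'_x$, in dimensions $d$ and $d'$, with sums $\alpha$ and $\beta$. By taking direct sums of cyclic relabellings, we may make their ranks independent of $x$. Put
$$\rho_x=\frac{\vartheta\,\Pi_x}{\alpha d}\oplus\frac{(1-\vartheta)\,\Pi'_x}{\beta d'}.$$
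The measurement $\Pi_x/\alpha\oplus\Pi'_x/\beta$ succeeds with probability $1-f$. Replacing the projections in $\rho_x$ by identities gives an operator $\sigma\ge\rho_x$ of trace $1-f$. Hence $f_\rho=f$.

Direct calculation gives $H_1=\vartheta\log\alpha+(1-\vartheta)\log\beta$. For $p>1$, we may restrict $\tau$ to be block diagonal by (3); let its blocks have traces $a$ and $1-a$. Applying $H_p\le H_1$ to each block, and then Hölder's inequality, we get
$$Q_p\ge\inf_a\Big(a^{1-p}(\vartheta\alpha^{-1/m})^p+(1-a)^{1-p}\big((1-\vartheta)\beta^{-1/m}\big)^p\Big)^{1/p}\ge\vartheta\alpha^{-1/m}+(1-\vartheta)\beta^{-1/m}.$$
If the points $\alpha,\beta$ of (5) are rational, this gives equality in the Theorem. Otherwise, let rational points of $\Sigma_n$ tend to $1/(1-f)$ from both sides. ∎

**Corollary 2.** *Let $X$ be a quantum system of dimension $d\ge3$, and put $n=d^2$. For a state $\rho_{XY}$ with $Y$ finite-dimensional, let*
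$$1-f=\frac1d\min\{\operatorname{Tr}\sigma:\ \rho_{XY}\le1\otimes\sigma\}.$$
*Then the conditional von Neumann entropy satisfies $H(X|Y)\ge L_1(f)-\log d$. For each $f\in[0,1-1/n]$, this is the greatest lower bound over all such states.*

By [6], this $1-f$ is the greatest overlap with a maximally entangled state that can be reached by a channel acting on $Y$.

*Proof.* We use the constructions of dense coding and teleportation. Let $T_x$ be the $d^2$ Weyl unitaries on $X$. The ensemble $d^{-2}T_x\rho_{XY}T_x^*$ has $H_1=H(X|Y)+\log d$. Averaging the operator $\sigma$ of (2) over the $T_x$ shows that its minimum probability of error is $f$. The Theorem gives the inequality.

Conversely, take an ensemble $(\rho_x)$, and let $\Omega_x$ be the projections onto the Bell basis of $X\otimes X'$, where $\dim X'=d$. The state $\sum_x\Omega_x\otimes\rho_x$ has $H(X|X'Y)=H_1(\rho)-\log d$. It is invariant under all $T_x\otimes\bar T_x$, so the minimum defining its $f$ may be taken over operators $1_{X'}\otimes\sigma$. Such an operator is feasible exactly when $\sigma\ge\rho_x$ for all $x$. Hence $f=f_\rho$, and Corollary 1 completes the proof. ∎
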